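# Mass Indices at Every Point: A Characterisation for Measures, Posteriors and Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, He and Moka showed that the Mass Index at one parameter value can be reset at arbitrarily small KL cost. We ask which assignments of Mass Indices to all parameter values can hold simultaneously. We characterise the functions that occur as the Power Mass Index of a probability measure, when the index exists and is positive throughout the support. For a regular prior, we characterise the power and logarithmic index fields produced by positive likelihoods. They are exactly the fields compatible with vanishing reverse KL divergence. For every $f$-divergence, an explicit integral test decides whether such a field has arbitrarily small cost or infinite cost. In particular, finite forward KL divergence confines power-order mass loss to countable unions of Beurling–Carleson sets.

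## 1 Introduction

The Mass Indices of Xu, He and Moka [14] describe the decay of $\mu(B_r(x))$ as $r\downarrow0$. Their results concern a fixed point $x$. Likelihoods and hard constraints can shift the indices there, and an approximation with arbitrarily small KL divergence can have any finite positive Power Mass Index there.

A posterior has local mass at every parameter value, and balls with different centres overlap. The indices at different points therefore cannot be chosen independently. This leads to our question: *if the Mass Index exists at every point, which functions of the point can it be?*

Theorem 4.2 answers this for the Power Mass Index, on any closed support in $\mathbb R^d$ where the index is positive. Three conditions are necessary and sufficient. The local exponent must be of Baire class one, points with much local mass must not be crowded, and points with little local mass must leave room for the mass of larger balls. Hausdorff and packing dimension do not detect these restrictions. For example, there are compact subsets of $\mathbb R$ of arbitrarily small packing dimension throughout which the index cannot exceed $1$.

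We then fix a prior or target with a continuous positive density. Theorem 5.2 characterises the fields of its posteriors, both on the power scale and on the logarithmic scale that separates horseshoe from Gaussian behaviour. Every such field is compatible with a vanishing ELBO gap. Every such field that adds no local mass can be produced by a single hard constraint (Theorem 5.3).

Other objectives do impose restrictions, and Theorem 5.4 determines them for every $f$-divergence. Forward KL restricts where mass can be lost, while Rényi divergences of order above one restrict where it can be gained. The two directions of KL thus differ in a way that no single point reveals.

## 2 Related work

**Local mass in Bayesian inference.** The one-point results that we extend are [14, Theorems 4.4, 5.1 and 5.2, and Corollary 5.3]. They allow more general priors and targets than our Section 5. We restrict to regular ones and prescribe the index at all points at once.

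**Prescribed pointwise regularity.** Pointwise Hölder exponents of functions were characterised by Jaffard [9] and by Daoudi, Lévy Véhel and Meyer [6]. The closest work on measures is by Buczolich and Seuret [3]. They show that a continuous lower local dimension on an open set must equal $d$, and they prove a Darboux property for homogeneously multifractal measures. They and Barral [1] prescribe Hausdorff dimensions of level sets, rather than the value at each point. Prescribing the lower local dimension itself is posed as a problem in [12]. Our question requires the limit to exist everywhere, and we know of no earlier characterisation in that setting. Theorem 4.2 gives sufficient conditions for the problem in [12], but does not settle it.

**Regular measures and two-scale dimensions.** Vol'berg and Konyagin [13] and Bylund and Gudayol [4] construct measures with uniform regularity exponents from counting conditions on the support. Our exponent varies from point to point and must be attained exactly. Our counting conditions are relatives of the quasi-Assouad dimension [11] and of the Assouad and lower spectra [8]. The proofs use standard mass distribution on trees, and series indexed by closed sets in the manner of Zahorski [15].

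**Integrability and exceptional sets.** The condition $\int\log^+(1/\operatorname{dist}(x,F))\,dx<\infty$ is classical in the study of boundary zeros of analytic functions [5]. It arises here for the same reason, namely the integrability of a logarithm. Packing-dimension upper bounds of the type in Corollary 5.5(ii) are also familiar [2]. Our contribution is their sufficiency for realising a given field.

## 3 Preliminaries

**Measure-theoretic notation.** Balls $B_r(x)\subset\mathbb R^d$ are open, and $|E|$ is Lebesgue measure. We write $F^\rho=\{x:\operatorname{dist}(x,F)<\rho\}$. The largest number of points of $E$ at mutual distance at least $\rho$ is $N_\rho(E)$. Constants $c,C>0$ may change between lines.

A real function is of *Baire class one* if it is a pointwise limit of continuous functions. Equivalently, preimages of open sets are $F_\sigma$ [10, Section 24]. For a property P of compact sets, a set is *countably P* if it is covered by countably many compact sets with property P.

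For convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$, the extended $f$-divergence is
$$D_f(q\|p)=\int f(g)\,dp+f'(\infty)\,q_{\perp p}(\mathbb R^d),\qquad g=\frac{dq_{\ll p}}{dp}.$$
Here $f(0)=f(0+)$ and $f'(\infty)=\lim_{v\to\infty}f(v)/v$. The generators $v\log v-v+1$ and $v-1-\log v$ give the reverse divergence $D_{\rm KL}(q\|p)$ and the forward divergence $D_{\rm KL}(p\|q)$.

**Problem formulation.** Let $X\subset\mathbb R^d$ be nonempty and closed. We call $a:X\to[0,\infty)$ an *exponent field* if some probability measure $\mu$ with support $X$ satisfies
$$\mu(B_r(x))=r^{a(x)+o(1)}\quad(r\downarrow0)\qquad\text{for every }x\in X.$$
No uniformity in $x$ is assumed. In the notation of [14], this says that $\mathrm{MI}_{\rm pow}(\mu,x)$ exists and equals $d/a(x)\in(0,\infty]$ throughout $X$.

## 4 Mass Index fields

### 4.1 Thin and roomy sets

**Definition 4.1.** Let $F\subset X$ be compact, $t\ge0$ and $\varepsilon\in(0,1)$.

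The set $F$ is *$(t,\varepsilon)$-thin* if, for some $C$,
$$N_\rho(F\cap B_r(x))\le C(r/\rho)^t\rho^{-\varepsilon}\qquad(x\in\mathbb R^d,\ 0<\rho\le r\le1).$$

It is *$(t,\varepsilon)$-roomy* if there is $r_0>0$ such that, for all $x\in F$ and $r<r_0$, with $\rho=r^{1+\varepsilon}$,
$$N_\rho(X\cap B_r(x))\ge(r/\rho)^{t-\varepsilon}\qquad\text{or}\qquad X\cap B_r(x)\not\subset F^\rho .$$

It is *$\varepsilon$-porous* if the second alternative holds for all such $x$ and $r$.

All three properties pass to compact subsets.

### 4.2 The characterisation

**Theorem 4.2 (Power Mass Index fields).** *A function $a:X\to[0,\infty)$ is an exponent field if and only if, for all $t\ge0$ and $\varepsilon\in(0,1)$:*

- **(B)** *$a$ is of Baire class one;*
- **(T)** *$\{a\le t\}$ is countably $(t,\varepsilon)$-thin;*
- **(R)** *$\{a\ge t\}$ is countably $(t,\varepsilon)$-roomy.*

**Interpretation.** A ball of mass about $r^t$ cannot contain many more than $(r/\rho)^t$ disjoint balls of mass $\rho^t$. This is (T). Its mass must also go somewhere: either it divides among enough smaller balls, or it moves away from the points where the exponent is at least $t$. This is (R). The theorem says that, beyond (B), there is no other obstruction.

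**Corollary 4.3 (Full support).** *A function $a:\mathbb R^d\to[0,\infty)$ is an exponent field if and only if it satisfies (B), it satisfies (T) for $t<d$, and $\{a>d\}$ is countably $\varepsilon$-porous for every $\varepsilon$.*

**Corollary 4.4 (Order structure).** *The maximum and minimum of two exponent fields on $X$ are exponent fields. So is every Baire class one function lying between two exponent fields.*

Examples A.1–A.3 illustrate the conditions.

## 5 Mass Index fields in Bayes

Throughout this section, $p$ is a probability measure with a continuous positive density on $\mathbb R^d$. All proofs are in Appendix B.

### 5.1 Fields produced by Bayesian updating

We treat both indices together. Fix one of the *scales*
$$w(r)=1/r\qquad\text{or}\qquad w(r)=\log_2(2/r),\qquad 0<r\le1,$$
and put $w(r)=1$ for $r>1$. A measure $q$ has *excess field* $b:\mathbb R^d\to\mathbb R$ if
$$q(B_r(x))=r^d\,w(r)^{b(x)+o(1)}\qquad\text{for every }x.$$
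On the power scale, this means $\mathrm{MI}_{\rm pow}(q,\cdot)=d/(d-b)$. On the logarithmic scale, it means $\mathrm{MI}_{\rm pow}(q,\cdot)=1$ and $\mathrm{MI}_{\log}(q,\cdot)=b$.

**Definition 5.1.** A compact set $F$ is *$(s,\varepsilon)$-volume-thin* if, for some $C$,
$$|F^\rho\cap B_r(x)|\le Cr^d\Big(\frac{w(r)}{w(\rho)}\Big)^{s}w(\rho)^\varepsilon\qquad(x\in\mathbb R^d,\ 0<\rho\le r).\tag{5.1}$$
It is *$\varepsilon$-volume-porous* if there is $r_0>0$ such that, for all $x\in\mathbb R^d$ and $r<r_0$,
$$|B_r(x)\setminus F^\rho|\ge r^dw(r)^{-\varepsilon},\qquad\text{where }w(\rho)=w(r)^{1+\varepsilon}.\tag{5.2}$$
A function $b:\mathbb R^d\to\mathbb R$ is *admissible* if, for all $s>0$ and $\varepsilon\in(0,1)$:

1. $b$ is of Baire class one and vanishes almost everywhere;
2. $\{b\ge s\}$ is countably $(s,\varepsilon)$-volume-thin;
3. $\{b<0\}$ is countably $\varepsilon$-volume-porous.

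As in [14], a likelihood is a nonnegative measurable function with finite positive integral against the prior.

**Theorem 5.2 (Posterior fields).** *On either scale, the following are equivalent.*

(a) *$b$ is admissible.*

(b) *Some posterior with prior $p$ and strictly positive likelihood has excess field $b$.*

(c) *There are probability measures $q_n$ with excess field $b$ and $D_{\rm KL}(q_n\|p)\to0$.*

(d) *There are probability measures $q_n$ with excess field $b$ and $\|q_n-p\|_{\rm TV}\to0$.*

*On the power scale, these hold exactly when $d-b$ is an exponent field and $b=0$ almost everywhere.*

**Interpretation.** A vanishing ELBO gap forces the indices to be correct almost everywhere, and implies nothing further about them. The same is true of global RE-KL, which is at most KL and controls total variation [14, Section 4.2 and Theorem 5.4].

**Theorem 5.3 (Hard constraints).** *An admissible $b$ is the excess field of $p(\cdot\mid S)$ for some Borel set $S$ if and only if $b\le0$.*

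Every continuous positive softening of $\mathbf 1_S$ gives a posterior with excess field zero. The jump in [14, Corollary 5.3] can therefore be any nonpositive admissible function.

### 5.2 The divergence cost of a field

**Theorem 5.4 (Zero or infinite cost).** *Let $b$ be admissible on either scale. The following are equivalent.*

(i) *Some probability measure $q$ with excess field $b$ has $D_f(q\|p)<\infty$.*

(ii) *There are probability measures $q$ equivalent to $p$, with excess field $b$, for which $D_f(q\|p)$ is arbitrarily small.*

(iii) *For every $s\ne0$, the set $\{b/s>1\}$ is covered by countably many compact null sets $F$ with*
$$\int_{\mathbb R^d\setminus F}f\big(w(\operatorname{dist}(x,F))^{s}\big)\,dx<\infty.\tag{5.3}$$

**Corollary 5.5 (Forward KL and Rényi divergences).** *Let $b$ be admissible.*

(i) *It is attained with finite, or equivalently arbitrarily small, $D_{\rm KL}(p\|q)$ if and only if $\{b<0\}$ is covered by countably many compact null sets $F$ with*
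$$\int\log w(\operatorname{dist}(x,F))\,dx<\infty.$$

(ii) *On the power scale, it is attained with finite, or equivalently arbitrarily small, Rényi divergence $R_\kappa(q\|p)$ of order $\kappa>1$ if and only if*
$$\dim_P\{b\ge s\}\le d-\kappa s\qquad\text{for every }s>0.$$
*Here $\dim_P$ is packing dimension and $\dim_P\varnothing=-\infty$.*

**Directional implications.** On the power scale, the sets in (i) are the Beurling–Carleson sets. Part (i) thus gives the exact extent to which forward KL is mass-covering at the level of Mass Indices. Example A.4 is a field with arbitrarily small reverse cost and infinite forward cost.

## 6 Conclusion

A Power Mass Index that exists and is positive throughout the support is restricted only by its Baire class and two counting conditions. For regular priors, volume versions of these conditions describe the power and logarithmic fields of posteriors, and one integral test describes the effect of any $f$-divergence. We do not treat index zero inside the support, logarithmic fields at a nonregular power order, or unequal upper and lower indices. The results say what a divergence bound permits, and do not describe the minimiser within a fixed variational family.

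## Appendix A. Examples and Counterexamples

Here $d=1$. We use Baire's theorem in the following form: if countably many closed sets cover a nonempty compact set $F$, one of them contains a nonempty relatively open subset of $F$.

**Example A.1 (Free prescription on a Cantor set).** The middle-third Cantor set $F$ satisfies $N_\rho(F\cap B_r(x))\le C(r/\rho)^{t_0}$, where $t_0=\log2/\log3$. Each small ball centred on it contains a gap of comparable length. Hence every Baire class one function $F\to[t_0,\infty)$, extended by $1$, is the exponent field of a posterior with a Gaussian prior.

On the logarithmic scale, $w(\rho)/w(r)\le1+\log_2(r/\rho)$, so (5.1) holds for every $s$. Condition (5.2) holds too. Every real Baire class one function on $F$, extended by $0$, is therefore the Logarithmic Mass Index of such a posterior.

**Example A.2 (Small dimension does not suffice).** Fix $\delta\in(0,1)$. Let $F$ consist of the sums $\sum\xi_n2^{-n}$ with $\xi_n\in\{0,1\}$, where $\xi_n=0$ unless $k!<n\le(1+\delta)k!$ for some $k$. Counting free digits gives Hausdorff dimension $0$ and upper box dimension $\delta/(1+\delta)$.

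No exponent field is below $1$ throughout $F$. Otherwise, apply (T) to each rational $t\in[0,1)$ with $\varepsilon<\delta(1-t)/(1+\delta)$. One of the resulting thin sets contains a relatively open piece of $F$. For large $k$, that piece has $r/\rho$ points at mutual distance at least $\rho=2^{-\lfloor(1+\delta)k!\rfloor}$ in an interval of length $r=2^{-k!}$. Thinness gives $(r/\rho)^{1-t}\le C\rho^{-\varepsilon}$, which fails as $k\to\infty$.

**Example A.3 (A null set that cannot be depleted).** Let $F$ consist of the binary sums with $\xi_{k!}=0$ for all $k$. It is compact and null. Its points are $2^{1-(k+1)!}$-dense in each construction interval of length $2^{-k!}$. Balls of radius $2^{-2\cdot k!}$ about the midpoints of these intervals show that no $\varepsilon$-porous set in $\mathbb R$ contains a relatively open piece of $F$. Hence no exponent field on $\mathbb R$ exceeds $1$ throughout $F$.

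**Example A.4 (Directionality of KL).** Starting from $[0,1]$, remove at stage $n$ the middle fraction $1/(n+1)$ of each remaining interval. The surviving intervals have length $2^{-n}/(n+1)$, so the limit set $F$ is null. Every small ball of radius $r$ centred on $F$ contains a gap of length at least $cr/\log(1/r)$. Thus $F$ is $\varepsilon$-porous for all $\varepsilon$.

By Corollary 4.3 and Theorem 5.2, the Power Mass Index can equal $1/2$ on $F$ and $1$ elsewhere, with $D_{\rm KL}(q\|p)$ arbitrarily small.

The gaps made at stage $n$ have total length $1/(n(n+1))$, and each is shorter than $2^{1-n}$. So $\int\log^+(1/\operatorname{dist}(x,F))\,dx$ diverges over every construction interval. By Baire's theorem and Corollary 5.5(i), every $q$ with these indices has $D_{\rm KL}(p\|q)=\infty$.

## Appendix B. Proofs

### B.1 Additional lemmas

We express the required upper mass bounds through countably many seminorms. Each required lower bound is then supplied by a measure for which all these seminorms are finite.

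**Lemma B.1 (Cells).** *Suppose that, for each integer $k\ge5$, the set $X$ is a countable union of compact sets, called the parents of level $k$. There are nonempty compact cells $E_1,E_2,\dots$, each with a level and contained in an assigned parent of that level, such that:*

1. *the cells of each level cover $X$;*
2. *intersecting cells of the same level have the same parent;*
3. *for each $N$, the cells among $E_1,\dots,E_N$ that meet a given ball have a common point, provided its radius is below a threshold depending only on $N$.*

*Proof.* Enumerate the parents of a level as $F_1,F_2,\dots$, and write each $F_n\setminus\bigcup_{m<n}F_m$ as a countable union of compact sets with parent $F_n$. This gives the first two properties. If finitely many cells have empty intersection, the maximum of their distance functions is continuous, positive and coercive, so it has a positive minimum. This gives the third. ∎

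A cell $E_i$ of level $k$, and its parent, have *precision* $\varepsilon_i=2^{-k}$. If finitely many cells share a point, their distinct parents have distinct levels. We always list these parents as $G_1,\dots,G_m$ with precisions $e_1<\dots<e_m$, so that
$$e_1+\dots+e_{j-1}\le e_j.\tag{B.1}$$

**Lemma B.2 (Gluing).** *Let $\|\cdot\|_i$, $i\ge1$, be positively homogeneous, countably subadditive functionals on measures. If all $\|\mu_j\|_i$ are finite, then all $\|\sum_jc_j\mu_j\|_i$ are finite whenever $c_j>0$ decreases fast enough.*

*Proof.* It suffices that $c_j\max_{i\le j}\|\mu_j\|_i\le2^{-j}$. ∎

#### Measures on a closed set

For the next two lemmas, assume (B), (T) and (R). Let $\varepsilon=2^{-k}$. The sets $\{t<a<t+\varepsilon\}$ with rational $t\ge0$, together with $\{a<\varepsilon\}$, are $F_\sigma$ and cover $X$. Intersect their compact pieces with the covers in (T) and (R), and apply Lemma B.1. Each cell $E_i$ then inherits a number $t_i\ge0$ from its parent. The parent is $(t_i+\varepsilon_i,\varepsilon_i)$-thin and $(t_i,\varepsilon_i)$-roomy, and $t_i\le a\le t_i+\varepsilon_i$ on it.

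Put $\eta_i=7(1+t_i)\varepsilon_i$, and define
$$\|\nu\|_{i,l}=\sup_{y\in E_i,\ \rho>0}\frac{\nu(B_\rho(y))}{\min(\rho,1)^{\,t_i-l\eta_i}},\qquad l=1,2,3.$$
These functionals dominate total mass, are nonincreasing in $l$, and are lower semicontinuous under weak convergence.

**Lemma B.3 (Finitely many upper bounds).** *For each $N$ there is $h_N\in(0,1)$ such that, for all $x\in X$ and $h\le h_N$, some probability measure $\nu$ on $X\cap\overline B_h(x)$ satisfies $\|\nu\|_{i,1}\le h^{-t_i}$ for every $i\le N$.*

*Proof.* The bound is trivial at radii $\rho\ge h$, and also for cells that miss $B_{2h}(x)$. If none of $E_1,\dots,E_N$ meets that ball, take $\delta_x$. Otherwise, for small $h_N$, those that meet it share a point $z$. Put $\tau=a(z)$, and list their parents as $G_1,\dots,G_m$.

*The tree.* Each node is a closed ball centred in $X$, with a weight and a label. The root is $\overline B_h(x)$, with weight $1$ and label $1$. Consider a node $\overline B_r(y)$ with label $j\le m$, and put $r'=\frac14(r/4)^{1+e_j}$. For small $h_N$,
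$$r^{1+2e_j}\le r'\le r/16,\tag{B.2}$$
and at least one of the following moves is possible.

- **Escape.** Some $y'\in X\cap B_{3r/4}(y)$ has $\operatorname{dist}(y',G_j)\ge4r'$. Give the node the single child $\overline B_{r'}(y')$, with the same weight and label $j+1$.
- **Split.** There are at least $(r/r')^{\tau-3e_j}$ points of $X\cap B_{3r/4}(y)$ at mutual distance at least $4r'$. Use them as centres of children with radius $r'$ and label $j$, dividing the weight equally.

Indeed, if $\operatorname{dist}(y,G_j)\ge r/2$, we escape with $y'=y$. Otherwise, apply roominess at radius $r/4$ about a point of $G_j\cap B_{r/2}(y)$. It gives an escape, or at least $(r/(16r'))^{\tau-2e_j}$ separated points. This count suffices for small $h_N$, because $r/r'\ge h_N^{-e_j}$ and $\tau\le1+\max_{i\le N}t_i$.

A node with label $m+1$ has one concentric child of half its radius, with the same weight and label. Children lie inside their node, and siblings of radius $r'$ are at distance at least $2r'$. The weights therefore define a probability measure $\nu$ on $X\cap\overline B_h(x)$.

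*The weights.* Take a node of radius $r$ and label at most $j\le m$. Consider a step from radius $R$ to radius $R'$ on the path to it. A split multiplies the weight by at most $(R'/R)^{\tau-3e_j}$. By (B.2), an escape from label $l<j$ multiplies it by
$$1\le(R'/R)^{\tau-3e_j}\,r^{-2\tau e_l}.$$
Each label is escaped at most once. By (B.1), the weight of the node is at most
$$(r/h)^\tau r^{-(3+2\tau)e_j}.\tag{B.3}$$

*Balls centred on $G_j$.* Let $y\in G_j$ and $\rho\le h$, with $\nu(B_\rho(y))>0$. This ball cannot meet two siblings of radius at least $\rho$. The nodes of radius at least $\rho$ that it meets therefore form a chain. Let $V$ be the last of them, with radius $r$. Then $\nu(B_\rho(y))\le\nu(V)$.

A child of radius $R\ge\rho$ obtained by escape from $G_j$ is at distance at least $3R$ from $y$. So $V$ has label at most $j$. The ball meets a child of $V$, whose radius must be below $\rho$. Thus (B.2) gives $r\le\rho r^{-2e_j}\le\rho^{1-2e_j}$, and (B.3) yields
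$$\nu(B_\rho(y))\le(\rho/h)^\tau\rho^{-(3+4\tau)e_j}.$$
For a cell $E_i$ with parent $G_j$, we have $t_i\le\tau\le t_i+1$. The right side is then at most $h^{-t_i}\rho^{t_i-\eta_i}$. ∎

**Lemma B.4 (All upper bounds).** *For $x\in X$ and $h\le h_N$, some probability measure $\nu$ on $X\cap\overline B_{2h}(x)$ has $\|\nu\|_{i,3}<\infty$ for all $i$, and $\|\nu\|_{i,3}\le2h^{-t_i}$ for $i\le N$.*

*Proof.* Let $\nu_N$ be given by Lemma B.3. Suppose that $\nu_M$ has compact support in $X$, and that $K_i=\|\nu_M\|_{i,1}$ is finite for $i\le M$.

Partition its support into finitely many Borel sets $P$ of diameter at most $\zeta\le h_{M+1}$. Apply Lemma B.3 at a point of each $P$, with radius $\zeta$ and $M+1$ cells, to obtain $\nu^P$. Put
$$\nu_{M+1}=\sum_P\nu_M(P)\,\nu^P.$$
Then $\|\nu_{M+1}\|_{i,1}\le\zeta^{-t_i}<\infty$ for $i\le M+1$.

No mass moves by more than $2\zeta$. Hence, for $i\le M$ and $y\in E_i$,
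$$\nu_{M+1}(B_\rho(y))\le\nu_M(B_{\rho+2\zeta}(y)).\tag{B.4}$$
For $\rho<\zeta$ we also have
$$\nu_{M+1}(B_\rho(y))\le\nu_M(B_{3\zeta}(y))\,\zeta^{-t_i}\rho^{t_i-\eta_i}\le3^{t_i}K_i\,\rho^{t_i-2\eta_i}.$$
By (B.4), the final bound holds for $\zeta\le\rho\le1$ too. Use it for $\rho\le\sqrt\zeta$, and use (B.4) for larger $\rho$. This gives
$$\|\nu_{M+1}\|_{i,3}\le\max\Big\{3^{t_i}K_i\,\zeta^{\eta_i/2},\ (1+2\sqrt\zeta)^{t_i}\|\nu_M\|_{i,3}\Big\}.$$
Choose $\zeta\le2^{-M-1}h$ so small that the right side is at most $\|\nu_M\|_{i,3}+2^{-M}$ for all $i\le M$.

All $\nu_M$ are then carried by $X\cap\overline B_{2h}(x)$. By lower semicontinuity, any weak limit point has the stated bounds. ∎

#### Densities on either scale

For the next two lemmas, let $b$ be admissible and put $Z=\{b=0\}$. We choose new cells, with $X=\mathbb R^d$. Starting from the $F_\sigma$ sets $\{\beta<b<\beta+\varepsilon\}$ with $\beta$ rational, we arrange that $E_i$ inherits a number $\beta_i$ such that:

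- $\beta_i<b<\beta_i+\varepsilon_i$ on its parent;
- the parent is $(\beta_i,\varepsilon_i)$-volume-thin, which is automatic if $\beta_i\le0$;
- the parent is $\varepsilon_i$-volume-porous if $\beta_i+\varepsilon_i<0$.

For $g\ge0$, define
$$s_i=\beta_i+9(1+|\beta_i|)\varepsilon_i,\qquad\|g\|_i=\sup_{y\in E_i,\ 0<\rho\le1}\frac{\int_{B_\rho(y)}g\,dx}{\rho^dw(\rho)^{s_i}}.$$
If $s_i<0$, then $E_i$ misses $Z$ and $|s_i|\le|\beta_i|$, so
$$\beta_i+9\varepsilon_i\le(1+8\varepsilon_i)s_i.\tag{B.5}$$
In particular, all seminorms are finite for a bounded function with compact support in $Z$.

Define $r_n\le1$ by $w(r_n)=2^n$. On both scales $r_n$ is a power of two, and $w(r/2)\le2w(r)$. Let $\mathcal Q_n$ be the grid of half-open dyadic cubes of side $r_n$.

**Lemma B.5 (Filling a cube).** *Fix $N$, let $n$ be sufficiently large, and put $W=2^n$. For $Q\in\mathcal Q_n$, suppose that*
$$A=\{i\le N:\operatorname{dist}(Q,E_i)\le r_{n-1}\}$$
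*is nonempty, and let $\tau$ be the value of $b$ at a common point of these cells. There is a probability density $\gamma_Q$ with compact support in $Q\cap Z$ such that*
$$W^\tau|Q|\,\gamma_Q\le2\max(1,W^\tau),\tag{B.6}$$
$$W^\tau|Q|\int_{B_\rho(y)}\gamma_Q\le C_d\,\rho^dw(\rho)^{s_i}\qquad(i\le N,\ y\in E_i,\ \rho\le r_n).\tag{B.7}$$

*Proof.* List the parents of the cells with $i\in A$ and $s_i<0$ as $G_1,\dots,G_m$, allowing $m=0$. Start with the uniform density on $Q$, and put $\ell_0=r_n$.

Suppose that the density is constant on dyadic cubes of side $\ell=\ell_{j-1}$. Define $\rho$ by $w(\rho)=w(\ell/2)^{1+e_j}$, and let $\ell_j$ be the largest power of two not exceeding $\rho/(2\sqrt d)$. In each cube, retain the subcubes of side $\ell_j$ that are not contained in $G_j^\rho$. Spread the mass of the cube uniformly over them.

The retained subcubes are at distance at least $\ell_j$ from $G_j$. Apply (5.2) to the ball inscribed in the cube. For large $n$, it shows that they fill a fraction at least $w(\ell)^{-2e_j}$ of the cube. Also $w(\ell_j)\le w(\ell)^{1+2e_j}$ for large $n$. By (B.1), after stage $j$,
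$$w(\ell_j)\le W^{\exp(4e_j)}\le W^{1+8e_j}\le W^2,\qquad\text{density}\le W^{8e_j}/|Q|.\tag{B.8}$$

Call the cubes of side $\ell_m$ *final*. Move the mass of each final cube uniformly onto a compact subset of its intersection with $Z$ having at least half its volume. This defines $\gamma_Q$.

Bound (B.6) is clear if $m=0$. Otherwise it follows from (B.8), since (B.5) gives $\tau+8e_m<0$.

For $i\notin A$, the integral in (B.7) vanishes. For $i\in A$ with $s_i\ge0$, use (B.6), $s_i\ge\tau$ and $w(\rho)\ge W$. In the remaining case, $E_i$ has some parent $G_j$, and the integral vanishes unless $\rho>\ell_j$. Later stages preserve the masses of cubes of side $\ell_j$. By (B.8) and (B.5), the left side of (B.7) is then at most
$$C_d\rho^dW^{\tau+8e_j}\le C_d\rho^dW^{(1+8e_j)s_i}\le C_d\rho^dw(\rho)^{s_i}.\qquad∎$$

**Lemma B.6 (One lower bound).** *For each nonempty compact $K\subset E_j$, there is an integrable $g_K\ge0$ with bounded support such that:*

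1. *$g_K$ is bounded if $\beta_j\le0$, and $g_K\le Cw(\operatorname{dist}(\cdot,K))^{\beta_j}$ almost everywhere if $\beta_j>0$;*
2. *$\int_{B_r(y)}g_K\ge cr^dw(r)^{\beta_j-2\varepsilon_j}$ for $y\in K$ and small $r$;*
3. *$\|g_K\|_i<\infty$ for all $i$.*

*Proof.* Choose $N(n)\uparrow\infty$ so slowly that Lemma B.5 applies with $N=N(n)$ for all large $n$. Put $u=\beta_j-2\varepsilon_j$, and define
$$g_K=\sum_n2^{nu}\sum_{\substack{Q\in\mathcal Q_n\\ \operatorname{dist}(Q,K)\le r_{n-1}}}|Q|\,\gamma_Q,$$
where $n$ runs over the large integers with $N(n)\ge j$. Each cube used has $j\in A$, so $\tau>\beta_j$ and $2^{nu}\le2^{-2n\varepsilon_j}W^\tau$.

(1) By (B.6), generation $n$ is at most $2\cdot2^{-2n\varepsilon_j}\max(1,2^{n\beta_j})$. It is supported in $K^{Cr_{n-1}}$, where $w(\operatorname{dist}(\cdot,K))\ge c2^n$ off $K$. Sum over $n$, noting that $K$ is null if $\beta_j>0$.

(2) Choose $n$ with $r_n\le r/(4\sqrt d)<r_{n-1}$, so that $2^n\asymp w(r)$. The cubes of $\mathcal Q_n$ meeting $B_{r/(4\sqrt d)}(y)$ are all used. They lie in $B_r(y)$ and have total volume at least $cr^d$.

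(3) If $r_n\le\rho\le1$, generation $n$ gives any ball $B_\rho(y)$ mass at most
$$2^{nu}\,|K^{Cr_{n-1}}\cap B_{C\rho}(y)|\le C\rho^dw(\rho)^{\beta_j}2^{-n\varepsilon_j}.\tag{B.9}$$
This follows from (5.1) if $r_{n-1}\le\rho$, and from $w(\rho)\asymp2^n$ otherwise. In particular, $g_K$ is integrable.

Each generation has finite seminorms, so for fixed $i$ we may discard finitely many generations. If $E_i\cap K=\varnothing$, the remaining ones stay at positive distance from $E_i$, and we are done.

Otherwise $\beta_j\le\beta_i+\varepsilon_i\le s_i$, and we may assume $N(n)\ge i$. Let $y\in E_i$. The generations with $r_n\le\rho$ are summed by (B.9). If $r_n>\rho$, the ball meets boundedly many cubes of $\mathcal Q_n$. By (B.7), they contribute at most $C2^{-2n\varepsilon_j}\rho^dw(\rho)^{s_i}$, which is also summable. ∎

### Proof of Theorem 4.2

*Necessity.* Let $\mu$ have exponent field $a$. For $\delta>0$, rational $u\ge0$ and integer $m\ge1$, put
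$$F=F(u,\delta,m)=\{x\in X:\|x\|\le m,\ \ r^{u+\delta}\le\mu(B_r(x))\le r^{u-\delta}\text{ for all }r<1/m\}.$$
Comparing balls with nearby centres and radii shows that $F$ is compact. For fixed $\delta$ these sets cover $X$, and $|a-u|\le\delta$ on $F$. The preimage of an open set $U$ is the union of those $F$ with rational $\delta$ and $[u-\delta,u+\delta]\subset U$. This proves (B).

Now fix $t$ and $\varepsilon$, and take $\delta=\varepsilon^2/5$.

Suppose that $F$ meets $\{a\le t\}$, so $u\le t+\delta$. Take $M$ points of $F\cap B_r(x)$ at mutual distance at least $\rho$, where $\rho\le r<1/(3m)$. Their balls of radius $\rho/2$ are disjoint and lie in a ball of radius $3r$ centred on $F$. Hence $M(\rho/2)^{u+\delta}\le(3r)^{u-\delta}$, and
$$M\le C(r/\rho)^t\rho^{-3\delta}.$$
Larger $r\le1$ are handled by covering with boundedly many small balls. This proves (T).

Suppose that $F$ meets $\{a\ge t\}$, so $u\ge t-\delta$. Let $x\in F$, let $r$ be small and $\rho=r^{1+\varepsilon}$, and assume $X\cap B_r(x)\subset F^\rho$. Then $X\cap B_r(x)$ is covered by $M=N_\rho(X\cap B_r(x))$ balls of radius $2\rho$ centred on $F$. Hence $r^{u+\delta}\le M(2\rho)^{u-\delta}$, and
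$$M\ge c(r/\rho)^{u-\delta-2\delta/\varepsilon}\ge c(r/\rho)^{t-4\varepsilon/5}\ge(r/\rho)^{t-\varepsilon}.$$
This proves (R).

*Sufficiency.* Use the cells of Lemmas B.3 and B.4. Choose $N(n)\uparrow\infty$ with $2^{-n}\le h_{N(n)}$ for $n\ge n_0$. Let $\nu_{x,n}$ be given by Lemma B.4 with $h=2^{-n}$ and $N=N(n)$. Let $Y_{j,n}$ be a maximal $2^{-n}$-separated subset of $E_j$, and put
$$\mu_j=\sum_{n\ge n_0}2^{-n(t_j+3\varepsilon_j)}\sum_{x\in Y_{j,n}}\nu_{x,n}.$$
By maximality,
$$\mu_j(B_{3\cdot2^{-n}}(y))\ge2^{-n(t_j+3\varepsilon_j)}\qquad(y\in E_j,\ n\ge n_0).\tag{B.10}$$
If $2^{-n}\le\rho\le1$, only points $x\in B_{3\rho}(y)$ contribute to $B_\rho(y)$ in generation $n$. By thinness, that generation gives the ball mass at most
$$C\rho^{t_j+\varepsilon_j}2^{-n\varepsilon_j}.\tag{B.11}$$
In particular, $\mu_j$ is finite.

We claim that $\|\mu_j\|_{i,3}<\infty$ for all $i$. By Lemma B.4, finitely many generations may be discarded. If $E_i\cap E_j=\varnothing$, the rest stay at positive distance from $E_i$, and the claim follows.

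Otherwise $t_i\le t_j+\varepsilon_j$, and we may assume $N(n)\ge i$. Let $y\in E_i$ and $\rho\le1$. By (B.11), the generations with $2^{-n}\le\rho$ contribute at most $C\rho^{t_i}$ in total. A generation with $2^{-n}>\rho$ has boundedly many terms charging the ball. By Lemma B.4, each contributes at most
$$2\cdot2^{-n(t_j+3\varepsilon_j-t_i)}\rho^{t_i-3\eta_i}\le2\cdot2^{-2n\varepsilon_j}\rho^{t_i-3\eta_i}.$$
Summing proves the claim.

Lemma B.2 gives a finite measure $\mu=\sum c_j\mu_j$ on $X$ with all $\|\mu\|_{i,3}$ finite. Together with (B.10), this yields
$$c\,r^{t_i+3\varepsilon_i}\le\mu(B_r(x))\le C\,r^{t_i-3\eta_i}\qquad(x\in E_i,\ r\text{ small}),$$
with constants depending on $i$. Every $x\in X$ lies in a cell of each level. As the level increases, $t_i\to a(x)$ and $\varepsilon_i,\eta_i\to0$. After normalisation, $\mu$ therefore has support $X$ and exponent field $a$. ∎

### Proof of Corollaries 4.3 and 4.4

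For $\rho\le r$, volume comparison gives $(r/\rho)^d\le N_\rho(B_r(x))\le C(r/\rho)^d$. Thus, when $X=\mathbb R^d$, (T) is automatic for $t\ge d$ and (R) is automatic for $t\le d$. If $\varepsilon<t-d$, the first alternative of roominess fails at small radii, so a $(t,\varepsilon)$-roomy set is $\varepsilon$-porous. It is then porous for every larger parameter too. Take the union over $t=d+1/n$. Conversely, an $\varepsilon$-porous set is $(t,\varepsilon)$-roomy for every $t$. This proves Corollary 4.3.

Conditions (B), (T) and (R) are preserved by finite maxima and minima. Moreover, (T) is preserved when $a$ increases and (R) when it decreases. This proves Corollary 4.4. ∎

### Proof of Theorem 5.2

*Conditions satisfied by every excess field.* Let $q$ have excess field $b$. For rational $u$, rational $\delta>0$ and integer $m\ge1$, put
$$H=\{x:\|x\|\le m,\ \ r^dw(r)^{u-\delta}\le q(B_r(x))\le r^dw(r)^{u+\delta}\text{ for all }r<1/m\}.\tag{B.12}$$
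As before, these sets are compact, they cover $\mathbb R^d$ for each $\delta$, and $|b-u|\le\delta$ on $H$. So $b$ is of Baire class one.

Suppose that $H$ meets $\{b\ge s\}$, so $u+\delta\ge s$. For small $r$ and $\rho\le r$, the disjoint-ball argument above gives
$$|H^\rho\cap B_r(x)|\le C\rho^dN_\rho(H\cap B_{2r}(x))\le Cr^d\frac{w(r)^{u+\delta}}{w(\rho)^{u-\delta}}\le Cr^d\Big(\frac{w(r)}{w(\rho)}\Big)^sw(\rho)^{2\delta}.$$
Covering by small balls extends this to all $r$. Taking $\delta\le\varepsilon/2$ gives (5.1).

The set $\{b<0\}$ is covered by those $H$ with $u<0$ and $4\delta<\varepsilon\min(1,|u|)$. For these,
$$u+\delta<0,\qquad(1+\varepsilon)(u+\delta)<u-2\delta.$$
Let $r$ be small and $w(\rho)=w(r)^{1+\varepsilon}$, so that $\rho/r$ is small. If $B_{r/2}(x)$ misses $H$, then $B_{r/4}(x)$ misses $H^\rho$, and (5.2) holds.

Otherwise, let $B$ be a ball of radius $r/4$ centred in $H\cap B_{r/2}(x)$. The set $B\cap H^{2\rho}$ is covered by $C(r/\rho)^d$ balls of radius $3\rho$ centred on $H$. Its mass is therefore at most $Cr^dw(r)^{u-2\delta}$, so
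$$q(B\setminus H^{2\rho})\ge cr^dw(r)^{u-\delta}.$$
For $y\in B\setminus H^{2\rho}$, put $\sigma(y)=\operatorname{dist}(y,H)\in[2\rho,r/4)$. The Vitali covering lemma gives disjoint balls $B_{\sigma(y)/10}(y)$ whose fivefold enlargements cover $B\setminus H^{2\rho}$. Each enlargement lies in a ball of radius $2\sigma(y)$ centred on $H$, so its mass is at most $C\sigma(y)^dw(r)^{u+\delta}$. The disjoint balls thus have total volume at least $cr^dw(r)^{-2\delta}$. They lie in $B_r(x)\setminus H^\rho$, which proves (5.2).

*(b) or (d) implies (a).* It remains to show that $b=0$ almost everywhere. By Lebesgue differentiation, $b=0$ almost everywhere on $\{dq_{\ll p}/dp>0\}$. The complement of this set has $p$-measure zero under (b). In general it has $p$-measure at most $\|q-p\|_{\rm TV}$, which settles (d).

*(c) implies (d)* by Pinsker's inequality.

*(a) implies (b) and (c).* We apply Theorem 5.4, whose proof does not use this implication, with $f(v)=v\log v-v+1$.

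For $s<0$, the set $\{b<s\}$ is null and $F_\sigma$, and $f$ is bounded on $(0,1]$. So (5.3) holds for its compact pieces.

For $s>0$, write $\{b>s\}=\bigcup_n\{b\ge s+1/n\}$. By (5.1), it is covered by countably many compact sets with $|F^\rho|\le Cw(\rho)^{-s'}$, where $s'>s$ depends on the set. These sets are null. Splitting (5.3) into the shells $r_{n+1}\le\operatorname{dist}(x,F)<r_n$ bounds it by
$$C\sum_n2^{-ns'}f(2^{(n+1)s})<\infty.\tag{B.13}$$
Theorem 5.4(ii) gives (c), and a positive finite version of $dq/dp$ is the likelihood in (b).

The final assertion follows, because every condition of admissibility except $b=0$ almost everywhere was proved for arbitrary $q$. ∎

### Proof of Theorem 5.3

Necessity follows from $p(\cdot\mid S)\le p/p(S)$.

Suppose that $b\le0$, so all $\beta_j<0$. Apply the construction of Lemma B.6 with $K=E_j$, and let $0<c_j\le1/2$. Each term $c_j2^{nu}|Q|\gamma_Q$ is at most $1$. Replace it by the indicator of a Borel subset of its support that has the same integral over every final cube. Let $S$ be the union of these subsets over all $j$, $n$ and $Q$.

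When $s_i<0$, the proofs of (B.7) and Lemma B.6(3) use only the supports of the terms and their integrals over final cubes. The sum of the indicators belonging to $j$ therefore has $i$-th seminorm at most $c_jC_{i,j}$, with $C_{i,j}$ independent of $c_j$. Choosing $c_j$ as in Lemma B.2 gives $\|\mathbf 1_S\|_i<\infty$ for all such $i$. When $s_i\ge0$, this bound is automatic.

The proof of Lemma B.6(2) uses the cubes of one generation. These are disjoint, so that lower bound holds for $\mathbf 1_S$ as well. Thus
$$c\,r^dw(r)^{\beta_i-2\varepsilon_i}\le|S\cap B_r(x)|\le C\,r^dw(r)^{s_i}\qquad(x\in E_i,\ r\text{ small}).$$
Both exponents tend to $b(x)$ as the level increases. The density of $p$ is locally bounded above and away from zero, so $p(\cdot\mid S)$ has excess field $b$. ∎

### Proof of Theorem 5.4

The function $f$ is nonincreasing on $[0,1]$. Both $f(v)$ and $f(v)/v$ are nondecreasing on $[1,\infty)$. In particular, (5.3) passes to compact subsets of a null set $F$. Clearly (ii) implies (i).

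*(i) implies (iii), for $s>0$.* Cover $\{b>s\}$ by the sets $H$ of (B.12) with $u-\delta>s$. They are null, since $b\ne0$ on them.

Take a maximal $2r_n$-separated subset of $H$, with $M_n$ points. The balls $B$ of radius $r_n$ about these points are disjoint, and $q(B)/p(B)\ge c2^{n(u-\delta)}$ for large $n$. Jensen's inequality and $f(v+v')\le f(v)+f'(\infty)v'$ give
$$\sum_Bp(B)\,f\big(q(B)/p(B)\big)\le D_f(q\|p).$$
Hence $M_nr_n^df(c2^{n(u-\delta)})\le C$. Also $|H^{r_n}|\le CM_nr_n^d$. For large $n$, the $n$-th shell therefore contributes to (5.3) at most
$$CM_nr_n^d\,f(2^{(n+1)s})\le C2^{-n(u-\delta-s)},$$
by monotonicity of $f(v)/v$. This is summable.

*(i) implies (iii), for $s<0$.* Cover $\{b<s\}$ by the null sets $H$ with $u+\delta<s$. Put $\sigma(x)=\operatorname{dist}(x,H)$ and $B_x=B_{\sigma(x)/2}(x)$. For small $\sigma(x)>0$, the $p$-average of $g=dq_{\ll p}/dp$ over $B_x$ is at most
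$$q(B_x)/p(B_x)\le Cw(\sigma(x))^{u+\delta}\le w(\sigma(x))^s.$$
By monotonicity and Jensen's inequality,
$$f\big(w(\sigma(x))^s\big)\le C\sigma(x)^{-d}\int_{B_x}f(g)\,dp.$$
If $y\in B_x$, then $\|x-y\|<\sigma(y)$ and $\sigma(x)>2\sigma(y)/3$. So $\int_{\{x:\,y\in B_x\}}\sigma(x)^{-d}\,dx\le C$. Fubini's theorem bounds the part of (5.3) near $H$ by $C\int f(g)\,dp$. The remaining integrand is bounded and has bounded support.

*(iii) implies (ii).* We first build a density $g_1$ with the right field. If $\beta_j>0$, use (iii) with $s=\beta_j$ to write $E_j$ as a countable union of compact sets $K$ satisfying (5.3). If $\beta_j\le0$, take $K=E_j$. Enumerate the resulting functions from Lemma B.6 as $\psi_1,\psi_2,\dots$.

By Lemma B.6(1), for small $c$ the function $1+c\psi_l$ is at most $2$ if $\beta_j\le0$, and at most $\max\{2,w(\operatorname{dist}(\cdot,K))^{\beta_j}\}$ otherwise. Since $\psi_l$ has bounded support, $\int f(1+c\psi_l)\,dp$ is finite. By convexity it tends to zero with $c$.

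Choose $c_l>0$ small enough for Lemma B.2, for $g_1=\sum_lc_l\psi_l$ to be $p$-integrable, and for $\int f(1+2^lc_l\psi_l)\,dp\le1$. Jensen's inequality with weights $2^{-l}$ gives
$$\int f(1+g_1)\,dp\le1.$$
By Lemma B.6(2) and (3), the mass of $B_r(x)$ under $g_1p$ lies between constant multiples of $r^dw(r)^{\beta_i-2\varepsilon_i}$ and $r^dw(r)^{s_i}$, for $x\in E_i$ and small $r$. Thus $g_1p$ has excess field $b$.

Next we build a background density close to $1$. Apply (iii) to all negative rationals $s$, and enumerate the resulting pairs as $(F_k,v_k)$, $k\ge1$, where $v_k$ is the value of $s$. For $\delta_k\in(0,1)$, put $\phi_0=1-\delta_0$ and
$$\phi_k(x)=\begin{cases}w(\operatorname{dist}(x,F_k))^{v_k},&0<\operatorname{dist}(x,F_k)<\delta_k,\\1,&\text{otherwise.}\end{cases}$$
Fix $\omega>0$. Since each $F_k$ is null and satisfies (5.3), we can choose the $\delta_k$ so that
$$\sum_{k\ge1}|F_k^{\delta_k}|<\infty,\qquad\sum_{k\ge0}\int\big(f(\phi_k)+1-\phi_k\big)\,dp<\omega.$$
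Let $g_0=\inf_k\phi_k$. By Borel–Cantelli, this is almost everywhere a minimum of finitely many positive numbers. Hence $0<g_0<1$ almost everywhere, $\int f(g_0)\,dp<\omega$ and $\int(1-g_0)\,dp<\omega$.

If $x\in F_k$ and $r<\delta_k$, then $g_0\le w(r)^{v_k}$ almost everywhere on $B_r(x)$. Consequently,
$$\int_{B_r(x)}g_0\,dp\le r^dw(r)^{\min(b(x),0)+o(1)}\qquad\text{for every }x.$$

Finally, put
$$\lambda=\frac{\int(1-g_0)\,dp}{\int g_1\,dp}>0,\qquad q=(g_0+\lambda g_1)\,p.$$
Then $q$ is a probability measure equivalent to $p$, with excess field $b$. The function $g_1$ does not depend on $\omega$, so $\lambda\to0$ with $\omega$. For $\lambda\le1$, monotonicity and convexity give
$$D_f(q\|p)\le\int f(g_0)\,dp+\int f(1+\lambda g_1)\,dp\le\omega+\lambda.\qquad∎$$

### Proof of Corollary 5.5

(i) Take $f(v)=v-1-\log v$. For $s>0$, condition (iii) of Theorem 5.4 holds by (B.13). For $s<0$ and $v\ge1$, we have $f(v^s)=|s|\log v+O(1)$. So (5.3) is the stated integral condition, whatever the value of $s<0$. Finally, $\{b<0\}=\bigcup_n\{b<-1/n\}$.

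(ii) Take $f(v)=v^\kappa-1-\kappa(v-1)$, so that $R_\kappa=(\kappa-1)^{-1}\log(1+D_f)$. Negative $s$ impose no condition, because $f$ is bounded on $(0,1]$. For $s>0$, (5.3) says that $\operatorname{dist}(\cdot,F)^{-\kappa s}$ is locally integrable. This implies $|F^\rho|=O(\rho^{\kappa s})$, and it follows from $|F^\rho|=O(\rho^{\kappa s'})$ for any $s'>s$.

We use two standard facts [7, Chapter 3]. The upper box dimension of a nonempty compact set is $d-\liminf_{\rho\downarrow0}\log|F^\rho|/\log\rho$. Packing dimension is the infimum, over countable compact covers, of the supremum of the upper box dimensions.

Necessity now follows from $\{b\ge s\}\subset\{b>s'\}$ by letting $s'\uparrow s$. Sufficiency follows from $\{b>s\}=\bigcup_n\{b\ge s+1/n\}$, since each set in this union has packing dimension strictly below $d-\kappa s$. ∎
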